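\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}

\title{On the Separation between Kernel and Feature-Learning\\ Energy-Based Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-based models (EBMs) built on wide shallow networks can be trained in a feature learning regime ($\F_1$) or in a kernel regime ($\F_2$). The first is known to adapt to hidden low-dimensional structure. Whether the second provably fails to do so in KL divergence has been an open question. We settle it by computing the error of optimally regularized maximum likelihood in $\F_2$. In high dimension the error follows a staircase, whose steps are exactly the errors of the best polynomial energies of each degree. Learning a single neuron to accuracy $\epsilon$ takes $d^{\Theta(\epsilon^{-2/3})}$ samples in $\F_2$, against $O(d/\epsilon^2)$ in $\F_1$, and for other targets the gap is exponential in $d$. In fixed dimension, the $\F_2$ rate for a single neuron is $n^{-3/(d+3)}$. The main tool is an approximate representer theorem for maximum likelihood with rotation-invariant kernels. In contrast with regression, the lower bound is false for general kernels: the partition function can perform the feature selection.
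\end{abstract}

\section{Introduction}

A density model is useful in high dimension only if it can exploit structure that was not specified in advance. For an energy-based model (EBM), whose density is proportional to $e^{-f}$, this ability depends on the class from which the energy $f$ is chosen. Infinitely wide shallow networks provide two basic classes \citep{bach}. Training both layers leads to the variation-norm space $\F_1$, and training only the output layer leads to a reproducing kernel Hilbert space (RKHS) $\F_2$.

\citet{debvb} proved that $\F_1$ EBMs adapt to energies that depend on a few unknown directions, and observed in experiments that $\F_2$ EBMs do not. They left the corresponding separation theorem as an open question. Its analogue in regression is well understood, but three obstacles prevent a transfer to EBMs.

First, as those authors point out, a small KL divergence does not imply that the energies are close in $L^2$, so the usual approximation lower bounds do not apply. Second, maximum likelihood has no representer theorem. The partition function involves the energy at every point, so the estimator does not lie in the span of $n$ kernel functions. Third, the approximation error vanishes as the norm constraint is relaxed. A separation must therefore show that every weakly regularized model overfits, including those that put part of their mass near the training points and could use the rest to fit the target.

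In this paper we overcome these obstacles and determine what kernel EBMs learn. Our contributions are the following.
\begin{itemize}[itemsep=1pt,leftmargin=0.5cm]
\item We compute the limiting KL error of the best $\F_2$ maximum likelihood estimator when $n$ is polynomial in $d$ (Theorem~\ref{thm:curve}). This gives a superpolynomial separation from $\F_1$ for a one-neuron teacher (Corollary~\ref{cor:neuron}). We also prove an exponential separation (Theorem~\ref{thm:exp}) and find the exact rate in fixed dimension (Theorem~\ref{thm:fixed}). The lower bounds hold simultaneously for all radii.
\item We prove an approximate representer theorem for rotation-invariant kernels (Theorem~\ref{thm:rep}). Unless it degenerates, the fitted energy is a low-degree polynomial plus identical bumps centered at the training points.
\item We prove superpolynomial KL lower bounds for Stein discrepancy estimators with arbitrary kernels, and for random features (Theorem~\ref{thm:linear}). We show that no such statement holds for maximum likelihood with arbitrary kernels (Theorem~\ref{thm:adaptive}).
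\end{itemize}

\section{Related work}

The closest work is \citet{debvb}, whose setting and $\F_1$ upper bound we use. \citet{dem} separate $\F_1$ from $\F_2$ as classes of \emph{discriminators} in integral probability metrics and Stein discrepancies. Their results do not concern the error of a fitted energy.

For kernel ridge regression on the sphere, \citet{gmmm} showed that $d^{\ell}\ll n\ll d^{\ell+1}$ samples learn exactly the polynomial part of degree $\ell$ of the target; see also \citet{dwy} and \citet{xiao}. Theorem~\ref{thm:curve} is the counterpart of this staircase for maximum likelihood. The regression proofs rest on the closed form of the estimator, which is not available here. Lower bounds for arbitrary linear methods by dimension counting go back to \citet{barron}; see also \citet{kms}. \citet{wang} gives a barrier of this kind for fixed dictionaries under the quadratic denoising loss of diffusion models. Theorem~\ref{thm:linear} adapts dimension counting to the weaker control provided by the KL divergence.

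Likelihood estimation of smooth log-densities is classical \citep{silverman,barronsheu}, and the upper bound in Theorem~\ref{thm:fixed} is the usual rate for smoothness $3/2$. What is new there is the matching lower bound for a fixed target and every radius. \citet{sriperumbudur} discuss the difficulties of maximum likelihood in kernel exponential families and analyze score matching instead. Finally, \citet{tulinski} study spherical Boltzmann machines, a solvable class of high-dimensional EBMs.

\section{Setting}

In this section we fix the estimators and the function spaces.

\paragraph{Notation.}
We work on the sphere $\Sd\subset\R^{D}$, with $D=d+1$, $d\ge2$, and uniform probability measure $\tau$. Absolutely continuous measures are identified with their densities with respect to $\tau$. We write $\rho(f)=\int f\,d\rho$, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\tau$. The \emph{overlap} of two densities is $\ov(\rho,\rho')=\int\min(\rho,\rho')\,d\tau=1-\mathrm{TV}(\rho,\rho')$. The ReLU is $\sigma(t)=\max(t,0)$. The space of spherical harmonics of degree $j$ has dimension $N_j$. The projection onto it acts on measures by $\Pi_j\rho(x)=N_j\int P_j(x\cdot x')\,d\rho(x')$, where $P_j$ is the Legendre polynomial in dimension $D$ with $P_j(1)=1$. The positive constants $c,C$ may change from line to line.

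\subsection{Generative energy-based models}

An energy $f$ defines the Gibbs measure $\nu_f=e^{-f}/Z_f$, where $Z_f=\tau(e^{-f})$. Let $x_1,\dots,x_n$ be independent samples from a target $\nu$, with empirical measure $\nu_n$. For a normed space $\cH$ of energies and a radius $\beta>0$, the maximum likelihood estimator (MLE) is
\[
\hat f_\beta\in\operatorname*{argmin}_{\|f\|_{\cH}\le\beta}\ \nu_n(f)+\log Z_f,\qquad \hat\nu_\beta=\nu_{\hat f_\beta}.
\]
Its training log-likelihood is $T_\beta=\nu_n(\log\hat\nu_\beta)$. A cap of Euclidean radius $1/\Lambda$ has measure at least $(1+2\Lambda)^{-D}$, so
\begin{equation}\label{eq:lip}
T_\beta\le 1+D\log(1+2\Lambda)\quad\text{if $\hat f_\beta$ is $\Lambda$-Lipschitz.}
\end{equation}

\subsection{Neural network energy classes}

\paragraph{Feature learning regime.}
The space $\F_1$ consists of the functions $f(x)=\int_{\Sd}\sigma(\theta\cdot x)\,d\gamma(\theta)$, normed by the least total variation of such a signed measure $\gamma$. If $\nu=\nu_g$ with $\|g\|_{\F_1}\le\beta$, then by \citet[Theorem 1 and Lemma 4]{debvb} the $\F_1$ MLE satisfies, uniformly in $d$,
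\begin{equation}\label{eq:f1}
\KL(\nu\|\hat\nu_\beta)=O_P(\beta/\sqrt n).
\end{equation}

\paragraph{Kernel regime.}
An \emph{invariant kernel} is a function $\kappa(x\cdot x')=\sum_j\mu_jN_jP_j(x\cdot x')$ with $\mu_j\ge0$ and $\sum_j\mu_jN_j<\infty$. Its RKHS norm is $\|f\|_\cH^2=\sum_j\|\Pi_jf\|_2^2/\mu_j$. Subtracting the mean changes neither $\nu_f$ nor feasibility, so we take $\tau(\hat f_\beta)=0$.

The space $\F_2$ is the RKHS of the kernel
\[
\kappa(x\cdot x')=2D\int\sigma(\theta\cdot x)\sigma(\theta\cdot x')\,d\tau(\theta),\qquad
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}=\sum_{j\ge0}a_jt^j .
\]
The factor $2D$ gives $\kappa(1)=1$ and is immaterial, since we consider all radii. We have $a_0,a_1>0$, and $a_j\asymp j^{-5/2}$ for even $j\ge2$. The eigenvalues $\mu_j$ vanish for odd $j\ge3$, and for fixed $d$ they satisfy $\mu_j\asymp j^{-(d+3)}$ for even $j\ge 2$ \citep[Appendix D]{bach}. In particular, every energy in $\F_2$ is the sum of an even function and a linear one.

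\section{Statistical limits of kernel EBMs}\label{sec:results}

This section states the results. The proofs are in the appendices.

\subsection{Maximum likelihood in high dimension}\label{sec:high}

We consider targets that depend on finitely many directions, scaled so that the energy fluctuates at order one.

\begin{assumption}\label{ass}
The target is $\nu=\nu_g$ with $g(x)=\phi(\sqrt D\,Ux)$. Here $\phi:\R^k\to\R$ is a Lipschitz function that does not depend on $d$, and $U\in\R^{k\times D}$ has orthonormal rows.
\end{assumption}

For $p:\R^k\to\R$, let $\nu^\infty_p$ be the probability measure proportional to $e^{-p(y)-|y|^2/2}dy$, when it exists. Define
\[
E_\ell^{\rm all}=\inf_{\deg p\le\ell}\KL(\nu^\infty_\phi\|\nu^\infty_p),
\]
where the divergence is $+\infty$ if $\nu^\infty_p$ does not exist. Let $E_\ell$ be the same infimum, restricted to sums of an even polynomial and a linear one.

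\begin{theorem}[Learning curve]\label{thm:curve}
Let Assumption~\ref{ass} hold, fix $\eta\in(0,1)$, and let $d\to\infty$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $\cH=\F_2$, and let $\ell<\ell'$ be consecutive terms of the sequence $1,2,4,6,8,\dots$. If $d^{\ell+\eta}\le n\le d^{\ell'-\eta}$, then
\[
\inf_{\beta>0}\KL(\nu\|\hat\nu_\beta)\longrightarrow E_\ell\quad\text{in probability.}
\]
The upper bound holds for all $n\ge d^{\ell+\eta}$, and the lower bound for all $d\le n\le d^{\ell'-\eta}$.
\item Let $\cH$ be the RKHS of any deterministic invariant kernel, which may depend on $d$, $n$ and $\phi$. Let $\ell\ge1$, $d\le n\le d^{\ell+1-\eta}$ and $T=d^{1+o(1)}$. Then
\[
\inf_{\beta:\,T_\beta\le T}\KL(\nu\|\hat\nu_\beta)\ge E^{\rm all}_\ell-o_P(1).
\]
\end{enumerate}
\end{theorem}

The infimum is taken after the sample is drawn, so the lower bounds cover every rule for choosing the radius, even one that knows $\nu$. By \eqref{eq:lip}, the restriction in (ii) is satisfied by all energies with Lipschitz constant at most $\exp(d^{o(1)})$. Part (i) has no restriction.

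\begin{corollary}[One neuron]\label{cor:neuron}
Let $g(x)=w\,\sigma(\sqrt D\,\theta\cdot x)$ with $w\ne0$ and $\theta\in\Sd$. With constants depending only on $w$,
\[
c\,\ell^{-3/2}\le E^{\rm all}_\ell\le E_\ell\le C\ell^{-3/2}.
\]
Hence, for each small enough $\epsilon>0$, with probability tending to one as $d\to\infty$, the $\F_2$ MLE has KL error above $\epsilon$ for every radius if $d\le n\le d^{c\epsilon^{-2/3}}$, and below $\epsilon$ for some radius if $n\ge d^{C\epsilon^{-2/3}}$. The $\F_1$ MLE with radius $|w|\sqrt D$ has KL error $O_P(\sqrt{d/n})$.
\end{corollary}

This answers the question of \citet{debvb} for the simplest family of teachers in their experiments. The lower bounds come from a description of the estimator that does not require any low-dimensional structure.

\begin{theorem}[Approximate representer theorem]\label{thm:rep}
Fix an integer $\ell\ge1$ and $\eta,\delta\in(0,1)$. For each $d$, take an invariant kernel, a target with density at most $B=d^{o(1)}$, a sample size $d\le n\le d^{\ell+1-\eta}$ and a number $T=d^{1+o(1)}$. With probability tending to one, the following holds for all $\beta$ such that $\ov(\hat\nu_\beta,\tau)\ge\delta$ and $T_\beta\le T$. There is a function $z=\sum_{j>\ell}\zeta_jP_j$ with $n\sum_j\zeta_j^2/N_j\le d^{o(1)}$ such that
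\[
\Big\|\hat f_\beta-\Pi_{\le\ell}\hat f_\beta-\sum_{i=1}^nz(x_i\cdot{}\,\cdot\,)\Big\|_2\le d^{-\eta/5}.
\]
Moreover, $\|\Pi_{>2\ell+4}\hat f_\beta\|_2\le d^{-1/2}$ and $\|\hat f_\beta\|_2\le M$, where $M$ depends only on $\ell$ and $\delta$.
\end{theorem}

\paragraph{Proof sketch.}
In each degree $j$, the energy is a multiple of the residual $\Pi_j(\hat\nu_\beta-\nu_n)$. We show by downward induction that, for $j>\ell$, this residual is as large as the sampling noise $\sqrt{N_j/n}$, which forces the multiplier to be small. The difficulty is that $\hat\nu_\beta$ may put a constant fraction of its mass on exponentially small sets near the data. Its entropy is then of order $d$, which hides the effects we need to detect. We therefore solve a likelihood problem with a \emph{single} data point, place a copy of its solution at each $x_i$, and compare the result with $\hat\nu_\beta$. The large entropy terms cancel exactly, so they never have to be computed.

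\medskip
If the profile is allowed to depend on $d$, the gap becomes exponential, even in total variation.

\begin{theorem}[Exponential separation]\label{thm:exp}
There are absolute constants $c,C>0$ and energies $g$ on $\Sd$, depending on two coordinates and with $\|g\|_{\F_1}\le Cd^{5/2}$, such that the following holds for $\nu=\nu_g$. If $n\le e^{d/100}$, then with probability tending to one as $d\to\infty$, the $\F_2$ MLE satisfies $\inf_{\beta>0}\mathrm{TV}(\nu,\hat\nu_\beta)\ge c$.
\end{theorem}

By \eqref{eq:f1}, the $\F_1$ MLE learns these targets to KL error $\epsilon$ from $O(d^5/\epsilon^2)$ samples.

\subsection{Maximum likelihood in fixed dimension}\label{sec:fixed}

For fixed $d$, the curse of dimensionality appears in the exponent of the rate.

\begin{theorem}[Exact rate]\label{thm:fixed}
Fix $d\ge2$ and let $\nu=\nu_g$ with $g(x)=w\,\sigma(\theta\cdot x)$, $w\neq0$. There is $c=c(d,w)>0$ such that, with probability tending to one as $n\to\infty$, the $\F_2$ MLE satisfies
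\[
\inf_{\beta>0}\KL(\nu\|\hat\nu_\beta)\ge c\,n^{-3/(d+3)}.
\]
A deterministic radius $\beta\asymp n^{d/(2d+6)}$ achieves $\KL(\nu\|\hat\nu_\beta)=O_P(n^{-3/(d+3)})$.
\end{theorem}

The $\F_1$ rate \eqref{eq:f1} is $n^{-1/2}$ in every dimension. The kernel estimator treats the neuron as a generic function of smoothness $3/2$.

\subsection{Stein discrepancy EBMs and general kernels}\label{sec:general}

The empirical Stein discrepancies used by \citet{debvb} depend on $f$ only through $\nabla f(x_1),\dots,\nabla f(x_n)$. Take any RKHS on which these evaluations are bounded, such as $\F_2$. By orthogonal projection, norm-penalized minimizers, and minimizers of least norm over a ball, lie in the span of the representers of these evaluations. The next theorem covers all such estimators. With $V(x)$ independent of $x$, it also covers every exponential family of polynomial dimension, including random feature EBMs trained in any way.

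\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass} hold with $\phi$ not affine and $U$ uniformly distributed. For each $A>0$ there is $\epsilon>0$ with the following property. Let $V(x)$, $x\in\Sd$, be a measurable family of linear spaces of continuous functions, of dimension at most $d^A$ and not depending on $U$. If $n\le d^A$, then with probability tending to one as $d\to\infty$,
\[
\KL(\nu\|\nu_f)\ge\epsilon\quad\text{for all }f\in V(x_1)+\dots+V(x_n).
\]
\end{theorem}

By analogy with regression, one might expect the same conclusion for maximum likelihood with any fixed kernel. This is false.

\begin{theorem}[A fixed kernel that adapts]\label{thm:adaptive}
For all $d$, $b>0$ and $\epsilon\in(0,1)$ there are a continuous finite-rank kernel on $\Sd$ and a radius $\beta$ with the following property. For every target $\nu_g$ with $\|g\|_{\F_1}\le b$, every $n$ and every $\delta\in(0,1)$, with probability at least $1-\delta-\epsilon$,
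\[
\KL(\nu_g\|\hat\nu_\beta)\le\frac C\delta\Big(\frac b{\sqrt n}+\epsilon\Big)\qquad\text{and}\qquad T_\beta\le12b,
\]
where $C$ is an absolute constant.
\end{theorem}

The features of this kernel take large values on tiny caps that the data rarely visit. The contribution of these caps to the partition function enforces an $\ell^1$ constraint. So invariance cannot be dropped from Theorem~\ref{thm:curve}(ii), and no argument valid for all kernels could have proved the separation.

\section{Conclusions and discussion}

Feature learning gives EBMs a provable statistical advantage over the kernel regime in KL divergence. With polynomially many samples and optimal regularization, an $\F_2$ EBM performs exactly as well as the best polynomial energy of the corresponding degree. The reason differs from the one in regression, where a representer theorem holds for every kernel. For maximum likelihood it holds only approximately, and it is a consequence of symmetry.

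Several questions remain open. We do not describe the transitions at $n\asymp d^\ell$, and we do not know whether the bound on $T_\beta$ can be removed from Theorem~\ref{thm:curve}(ii). Our lower bounds measure the error in KL divergence or total variation, and do not address the error measured in Stein discrepancy. Finally, the results are statistical: like \eqref{eq:f1}, they concern global optimizers and leave aside the cost of training and sampling.

\appendix

\section{Preliminary lemmas}

We use the following standard facts \citep[see][for those on harmonics]{ah}. For $o\in\Sd$ we have $\tau(|o\cdot x|>s)\le2e^{-ds^2/2}$ and $\|P_j(o\cdot{}\,\cdot\,)\|_2^2=1/N_j$. The sequence $N_j$ is nondecreasing, $N_j\ge\binom{j+d-1}{j}$, and $N_j\sim d^j/j!$ for fixed $j$. The identity $\sum_{j\ge m}\binom{j+d-1}{j}^{-1}=\frac{d-1}{d-2}\binom{m+d-2}{m}^{-1}$, for $d\ge3$, shows that $\sum_{j\ge m}1/N_j=O(1/N_m)$ for fixed $m$.

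Laplace's formula reads $P_j(t)=\E(t+\mathrm{i}\sqrt{1-t^2}\,u)^j$, where $u$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. The base has modulus at most one, so
\begin{equation}\label{eq:legendre}
|P_j(t)|\le t^2+1/d\quad(j\ge2),\qquad |P_j(t)|\le C_m\max(|t|,d^{-1/2})^m\quad(j\ge m).
\end{equation}
We also use the Donsker--Varadhan inequality $\rho(h)\le\KL(\rho\|\tau)+\log\tau(e^h)$, and the identity
\begin{equation}\label{eq:kl}
\KL(\nu\|\nu_f)=\KL(\nu\|\tau)+\nu(f)+\log Z_f .
\end{equation}
The identity implies that, whenever $\|f\|_\cH\le\beta$,
\begin{equation}\label{eq:erm}
\KL(\nu\|\hat\nu_\beta)\le\KL(\nu\|\nu_f)+(\nu-\nu_n)(\hat f_\beta-f).
\end{equation}

From now on we omit the subscript $\beta$ from $\hat f$ and $\hat\nu$, and write $\hat Z=Z_{\hat f}$. In an RKHS the MLE exists by weak compactness, and there is a Lagrange multiplier $\lambda\ge0$ such that
\begin{equation}\label{eq:kkt}
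(\hat\nu-\nu_n)(h)=\lambda\langle\hat f,h\rangle_\cH\qquad\text{for all }h\in\cH.
\end{equation}
For an invariant kernel, $\hat Z\ge1$ because $\tau(\hat f)=0$. Put $r_j=\Pi_j(\hat\nu-\nu_n)$, so that $\lambda\Pi_j\hat f=\mu_jr_j$. Let $c_j=\mu_j/\lambda$ if $\lambda>0$, and $c_j=0$ otherwise. Then $\Pi_j\hat f=c_jr_j$ whenever $r_j\ne0$. In particular $\langle\Pi_j\hat f,r_j\rangle=\|\Pi_j\hat f\|_2\|r_j\|_2\ge0$ for all $j$, and
\begin{equation}\label{eq:energy}
\sum_j\|\Pi_j\hat f\|_2\|r_j\|_2=(\hat\nu-\nu_n)(\hat f)=\lambda\|\hat f\|_\cH^2=T_\beta-\KL(\hat\nu\|\tau)\le T_\beta .
\end{equation}

\begin{lemma}\label{lem:kl}
Let $\nu,\nu'$ be equivalent probability measures, $u=\log(d\nu/d\nu')$ and $E=\KL(\nu\|\nu')$. For every bounded $h$,
\[
\nu(|hu|)+|(\nu'-\nu)(h)|\le C\big(\sqrt{\nu(h^2)E}+\|h\|_\infty E\big).
\]
\end{lemma}
\begin{proof}
With $\Psi(u)=e^{-u}-1+u$ we have $E=\nu(\Psi(u))$ and $(\nu'-\nu)(h)=\nu(h(e^{-u}-1))$. The quantity $|u|+|e^{-u}-1|$ is at most $C\sqrt{\Psi(u)}$ for $|u|\le1$, and at most $C\Psi(u)$ otherwise. Apply Cauchy--Schwarz on the first range.
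\end{proof}

\begin{lemma}\label{lem:overlap}
If $\|\nu\|_2^2\le A$ and $\ov(\nu,\rho)\ge s$, then $\ov(\rho,\tau)\ge s^2/(4A)$. One may take $s=e^{-\KL(\nu\|\rho)}/2$.
\end{lemma}
\begin{proof}
Integrate $\min(\nu,\rho)\le L\min(1,\rho)+\nu\one_{\nu>L}$ with $L=2A/s$. The last claim is the Bretagnolle--Huber inequality.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\cH=\F_2$, fix $A,\delta>0$, and suppose that $\|\nu\|_2^2\le A$ and $n\le e^{d/100}$. With probability tending to one as $d\to\infty$, every $\beta$ with $\ov(\hat\nu,\tau)\ge\delta$ satisfies
\[
\|\hat f\|_\cH\le C_\delta(nd)^2,\qquad T_\beta\le C_\delta\,d\log(nd).
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $|x_i\cdot x_{i'}|\le1/2$ for all $i\ne i'$, except with probability $O(n^2e^{-d/16})=o(1)$. Then $(x_i\cdot x)^2+(x_{i'}\cdot x)^2\le3/2$, so each $x$ has $(x_i\cdot x)^2>3/4$ for at most one $i$. The set $S$ where such an $i$ exists has $\tau(S)\le\delta/8$ for large $d$. Hence $\hat\nu(S)\le1-7\delta/8$.

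Let $m$ be the least even integer with $n(3/4)^{m/2}\le\delta/8$, and let $h(x)=\sum_i(x_i\cdot x)^m$. Then $h\le\one_S+\delta/8$ and $\nu_n(h)\ge1$, so $(\nu_n-\hat\nu)(h)\ge\delta/2$. Since $\kappa(t)-a_mt^m$ is a positive semidefinite kernel,
\[
\|h\|_\cH^2\le a_m^{-1}\sum_{i,i'}(x_i\cdot x_{i'})^m\le2n/a_m\le C_\delta n^2 .
\]
By \eqref{eq:kkt}, $\lambda\|\hat f\|_\cH\|h\|_\cH\ge\delta/2$, and \eqref{eq:energy} gives $\|\hat f\|_\cH\le C_\delta nT_\beta$. Since $\kappa'\le1$, the function $\hat f$ is $\|\hat f\|_\cH$-Lipschitz. Both claims now follow from \eqref{eq:lip}.
\end{proof}

\section{Proofs of Section~\ref{sec:high}}

\subsection{Proof of Theorem~\ref{thm:rep}}

We write $X\lesssim X'$ for $X\le d^{o(1)}X'$. All such factors, and all $o(1)$ terms, are deterministic and uniform in $\beta$, $j$ and $x$. We may assume $T\ge d$. Set
\[
R_j=\sqrt{N_j/n},\qquad K=2\ell+4,\qquad \alpha_0=\frac{\log d}{\sqrt d},\qquad t_i=t_i(x)=x_i\cdot x .
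\]
Then $R_{\ell+1}\ge cd^{\eta/2}$, $R_K\ge cd^2$, $n\alpha_0^K=o(1)$, and $R_j\alpha_0^j\lesssim d^{-1/2}$ for $j\le K$. We will prove the statement
\begin{equation}\tag{$I_m$}
\|r_j\|_2\ge\delta R_j/2\quad\text{for all }j>m
\end{equation}
for $m=K,K-1,\dots,\ell$.

\paragraph{Step 1: properties of the sample.}
Let
\[
W_j=\|\Pi_j\nu_n\|_2^2-R_j^2=\frac{N_j}{n^2}\sum_{i\ne i'}P_j(x_i\cdot x_{i'}).
\]
Expand the square and group the terms by the number of shared indices. Since $\|\Pi_j\nu\|_2^2\le B$, this gives $\E W_j^2\le B^2+4B^2/n+2BN_j/n^2$, which is $\lesssim R_j^2$ for $j>\ell$. So $\E\sum_{j\ge m}W_j^2/R_j^4\lesssim R_m^{-2}$ for $\ell<m\le K$. Also $\E\|\Pi_j\nu_n\|_2^2\le B+R_j^2$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:W}
|W_j|\lesssim R_j^2/R_m\quad(\ell<m\le K,\ j\ge m),\qquad \|\Pi_{\le m}\nu_n\|_2\lesssim1+R_m\quad(m\le K).
\end{equation}
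In particular $\|\Pi_j\nu_n\|_2=(1+o(1))R_j$ for all $j>\ell$.

Next let $m_0=\lceil2/\alpha_0^2\rceil$. A matrix with $m_0$ independent columns drawn from $\tau$ has operator norm at most $1+C\sqrt{m_0/d}+s$, except with probability $2e^{-cds^2}$ \citep[Theorem 5.58]{vershynin}. Take $s=(\log d)^{-1/4}$. The change from $\tau$ to $\nu$ and a union bound over subsets cost a factor $(nB)^{m_0}=e^{O(d/\log d)}$. Thus, with probability tending to one, $\sum_{i\in I}t_i^2\le1+o(1)$ for all $x$ and all $|I|\le m_0$. This forces fewer than $m_0$ indices to have $|t_i|>\alpha_0$, and therefore
\begin{equation}\label{eq:rip}
\sum_{i:\,|t_i|>\alpha_0}t_i^2\le1+o(1)\quad\text{for all }x\in\Sd .
\end{equation}

Define
\[
s_j=\sum_iP_j(t_i)=R_j^{-2}\Pi_j\nu_n,\qquad s_j^+=\sum_iP_j(t_i)\one_{|t_i|>\alpha_0}.
\]
For $j\ge2$, \eqref{eq:legendre} and \eqref{eq:rip} give $|s_j^+|\le1+o(1)$. This function vanishes outside a set of $\tau$-measure at most $2ne^{-d\alpha_0^2/2}=o(1)$. Since $\ov(\hat\nu,\tau)\ge\delta$, we get
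\begin{equation}\label{eq:splus}
\hat\nu(s_j^+)\le1-\delta+o(1)\qquad(j\ge2).
\end{equation}

\paragraph{Step 2: the base case and the $L^2$ bound.}
For $j>K$ we have $|s_j-s_j^+|\le Cn\alpha_0^K=o(1)$, $\nu_n(s_j)=1+o(1)$ and $\|s_j\|_2=(1+o(1))/R_j$. So $\|r_j\|_2\|s_j\|_2\ge(\nu_n-\hat\nu)(s_j)\ge\delta-o(1)$, which proves $(I_K)$. By \eqref{eq:energy},
\[
\|\Pi_{>K}\hat f\|_2\le\frac{2T}{\delta R_K}\lesssim\frac1d .
\]

The overlap assumption implies that $\delta/4\le\hat\nu\le4/\delta$ on a set of $\tau$-measure at least $\delta/2$. So the polynomial $Q=\Pi_{\le K}\hat f+\log\hat Z$ satisfies $|Q|\le A:=1+\log(4/\delta)$ on a set of measure at least $\delta/3$. Extend $Q$ harmonically to the unit ball, and let $X$ be uniform in the ball. Then
\[
\E\big(Q(X)-Q(X/|X|)\big)^2\le\E(1-|X|^K)^2\,\|Q\|_2^2=O(d^{-2})\|Q\|_2^2 .
\]
Hence $\E Q(X)^2=(1+o(1))\|Q\|_2^2$, and $|Q(X)|\le A+d^{-1/2}\|Q\|_2$ with probability at least $\delta/4$. For a polynomial of degree at most $K$ and a log-concave $X$, \citet[Theorem 8]{cw} give
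\[
\Pr\big(|Q(X)|\le s(\E Q(X)^2)^{1/2}\big)\le CKs^{1/K}.
\]
So $\|Q\|_2$ is bounded in terms of $K$ and $\delta$. Since $\tau(\hat f)=0$, there is $M=M(\ell,\delta)$ with
\[
\|\hat f\|_2\le M,\qquad 0\le\log\hat Z\le M .
\]

\paragraph{Step 3: a problem with one data point.}
Fix $m\in\{\ell,\dots,K\}$ and put $\bar T=4T/\delta^2$. If $(I_m)$ holds, then $\Pi_j\hat f=c_jr_j$ for $j>m$. Step 2 and \eqref{eq:energy} then show that $\gamma_j=c_j$ satisfies
\begin{equation}\label{eq:grid}
\sum_{j>m}\gamma_j^2R_j^2\le4M^2/\delta^2,\qquad\sum_{j>m}\gamma_jR_j^2\le\bar T .
\end{equation}
The $c_j$ are random, so we discretize them. A \emph{grid sequence} is a nonnegative multiple $(\gamma_j)_{j>m}$ of $(\mu_j)_{j>m}$ that satisfies \eqref{eq:grid} and $\sum_{j>m}\gamma_jN_j\in d^{-1}\mathbb Z$. Grid sequences are deterministic, and there are at most $dn\bar T+1$ of them. Write $\Gamma=\sum_{j>m}\gamma_j\Pi_j$. Under $(I_m)$, rounding $(c_j)$ down gives a grid sequence with
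\begin{equation}\label{eq:round}
\|\Pi_{>m}\hat f-\Gamma(\hat\nu-\nu_n)\|_\infty\le2\sum_{j>m}(c_j-\gamma_j)N_j\le2/d .
\end{equation}

Let $\alpha_1=d/(\bar T\log d)=d^{-o(1)}$ and $q=\lceil2/\alpha_1^2\rceil=d^{o(1)}$. By \eqref{eq:rip}, each $x$ has at most $q$ indices with $|t_i|>\alpha_1$.

Fix a grid sequence and a pole $o\in\Sd$. Over the RKHS with eigenvalues $\gamma_j$, minimize
\[
h\longmapsto h(o)+q\log\tau(e^{-h})+\frac n2\|h\|_\Gamma^2 .
\]
By strong convexity the minimizer exists and is unique. It is therefore invariant under rotations fixing $o$, and has the form $h_o(x)=z(o\cdot x)$ with $z=\sum_{j>m}\zeta_jP_j$. Put
\[
Z=\tau(e^{-h_o})\ge1,\qquad \pi=e^{-h_o}/Z,\qquad b_j=q\,\pi\big(P_j(o\cdot{}\,\cdot\,)\big)\in[-q,q]\quad(j\ge0).
\]
The first-order condition and \eqref{eq:grid} give
\begin{equation}\label{eq:zeta}
\zeta_j=\gamma_jR_j^2(b_j-1),\qquad n\|h_o\|_2^2=\sum_j\zeta_j^2/R_j^2\lesssim1 .
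\end{equation}
Comparison with $h=0$ gives
\[
\frac n2\|h_o\|_\Gamma^2\le-h_o(o)\le\sum_j|\zeta_j|\le\|h_o\|_\Gamma\sqrt{n\bar T},
\]
so $\sum_j|\zeta_j|\le2\bar T$. We combine this with $|\zeta_j|\lesssim R_j$ and \eqref{eq:legendre}. For $|t|\le\alpha_0$ we get $|z(t)|\lesssim\sum_{j\le K}R_j\alpha_0^j+\bar T\alpha_0^K$. For $|t|>\alpha_0$, since $m\ge1$, we get $|z(t)|\le2|\zeta_2|t^2+C\bar T|t|^3$, where $|\zeta_2|\lesssim\sqrt d$. Therefore
\begin{equation}\label{eq:zbounds}
|z(t)|\lesssim d^{-1/2}\quad(|t|\le\alpha_0),\qquad |z(t)|\le dt^2/4\quad(\alpha_0<|t|\le\alpha_1),\qquad\|z\|_\infty\le2\bar T .
\end{equation}

\paragraph{Step 4: an exponential moment.}
Define
\[
G=\sum_iz(t_i),\qquad\bar G=\E G=\sum_{j>m}\gamma_j(b_j-1)\Pi_j\nu,\qquad \bar s=s_m-\E s_m=R_m^{-2}\Pi_m(\nu_n-\nu).
\]
Let $a=d^{\eta/4}R_m$ if $m>\ell$, and $a=0$ if $m=\ell$. We claim that with probability tending to one, for all $m$ and all grid sequences,
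\begin{equation}\label{eq:expmom}
\log\tau\big(e^{\bar G-G+a(\bar s-s_m^+)}\big)\le q\log Z+d^{o(1)}(1+a^2/R_m^2).
\end{equation}

Put $v(t)=-z(t)\one_{|t|\le\alpha_1}+aP_m(t)\one_{|t|\le\alpha_0}$. On the event \eqref{eq:rip},
\begin{equation}\label{eq:subsets}
e^{-G+a(s_m-s_m^+)}\le\sum_{|I|\le q}\ \prod_{i\in I}e^{-z(t_i)}\prod_{i\notin I}e^{v(t_i)},
\end{equation}
because the left side equals the term with $I=\{i:|t_i|>\alpha_1\}$.

Fix $x$. The $t_i$ are independent copies of a variable $t$ whose law is at most $B$ times that of a coordinate under $\tau$. In particular $\E e^{-z(t)}\le BZ$. On $|t|\le\alpha_0$ we have $|v|\le1$, by \eqref{eq:zbounds} and $a\alpha_0^m\lesssim d^{\eta/4-1/2}$. By \eqref{eq:zbounds} and the tail bound for $t$, the range $|t|>\alpha_0$ contributes less than any inverse power of $d$ to each of $\E e^{v(t)}$, $\E z(t)$ and $a\E P_m(t)$. Moreover,
\[
n\E[v(t)^2\one_{|t|\le\alpha_0}]\le2B\big(n\|h_o\|_2^2+a^2/R_m^2\big)\lesssim1+a^2/R_m^2 .
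\]
Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
\[
\E e^{v(t)}\ge\tfrac13,\qquad
\big(\E e^{v(t)}\big)^n\le\exp\Big(-\bar G(x)+a\E s_m(x)+d^{o(1)}(1+a^2/R_m^2)\Big).
\]
By \eqref{eq:subsets}, the integrand in \eqref{eq:expmom}, multiplied by the indicator of \eqref{eq:rip}, has expectation at most
\[
(q+1)(3nBZ)^q\exp\big(d^{o(1)}(1+a^2/R_m^2)\big).
\]
Integrate over $x$, apply Markov's inequality with the factor $e^{\log^2d}$, and take a union bound over $m$ and the grid sequences. Since $q\log(3nB)=d^{o(1)}$, this proves \eqref{eq:expmom}.

\paragraph{Step 5: comparison.}
The rest of the argument is deterministic, on the events \eqref{eq:W}, \eqref{eq:rip} and \eqref{eq:expmom}. Assume $(I_m)$ and take the grid sequence from \eqref{eq:round}. Let $\pi_i=e^{-z(t_i)}/Z$ and $\rho=\frac qn\sum_i\pi_i$. Then $\Pi_j\rho=b_j\Pi_j\nu_n$ for all $j$, so $\Gamma(\rho-\nu_n)=G$ by \eqref{eq:zeta}. With $p=\Pi_{\le m}\hat f$, \eqref{eq:round} becomes
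\begin{equation}\label{eq:resid}
\|\hat f-p-G-\Gamma(\hat\nu-\rho)\|_\infty\le2/d .
\end{equation}
Integrating against $\hat\nu-\rho$ gives
\begin{equation}\label{eq:Y}
Y:=\sum_{j>m}\gamma_j\|\Pi_j(\hat\nu-\rho)\|_2^2\le(\rho-\hat\nu)(p)+\hat\nu(\hat f-G)+\rho(G-\hat f)+1 .
\end{equation}
We bound the three terms in turn.

Since $\langle\Pi_j\hat f,r_j\rangle\ge0$ for all $j$, we have $\hat\nu(p)\ge\nu_n(p)$. So
\[
(\rho-\hat\nu)(p)\le(\rho-\nu_n)(p)\le(q+1)M\|\Pi_{\le m}\nu_n\|_2\lesssim1+R_m .
\]

For the second term, $\hat\nu(\hat f)=-\KL(\hat\nu\|\tau)-\log\hat Z\le-\KL(\hat\nu\|\tau)$. The Donsker--Varadhan inequality and \eqref{eq:expmom} give
\[
\hat\nu(\hat f-G)\le q\log Z+d^{o(1)}(1+a^2/R_m^2)-a\,\hat\nu(\bar s-s_m^+)-\hat\nu(\bar G).
\]
To bound $\hat\nu(\bar G)$, use Cauchy--Schwarz, \eqref{eq:grid} and $\max_j\gamma_j=O(1/R_{\ell+1})$:
\[
|\rho(\bar G)|\lesssim\sum_{j>m}\gamma_jR_j\|\Pi_j\nu\|_2\lesssim1,\qquad
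|(\hat\nu-\rho)(\bar G)|\le(q+1)\sqrt{YB\max_j\gamma_j}\le\frac Y2+1 .
\]

For the third term, the Donsker--Varadhan inequality gives
\[
-\pi_i(\hat f)\le\KL(\pi\|\tau)+\log\hat Z\le-\pi(h_o)-\log Z+M .
\]
Also, by \eqref{eq:zeta},
\[
\rho(G)=\sum_{j>m}\gamma_jb_j(b_j-1)(R_j^2+W_j)\le q\,\pi(h_o)+q(q+1)\sum_{j>m}\gamma_j|W_j| .
\]
By \eqref{eq:W} and \eqref{eq:grid}, the last sum is $\lesssim\sum_{m<j\le K}\gamma_jR_j+\bar T/R_K\lesssim1$. Hence
\[
\rho(G-\hat f)\le-q\log Z+d^{o(1)} .
\]

The two terms $q\log Z$ cancel in \eqref{eq:Y}, and we are left with
\begin{equation}\label{eq:key}
\frac Y2+a\,\hat\nu(\bar s-s_m^+)\le d^{o(1)}\big(1+R_m+a^2/R_m^2\big).
\end{equation}

\paragraph{Step 6: conclusion.}
Suppose $m>\ell$. Dividing \eqref{eq:key} by $a$ gives $\hat\nu(\bar s-s_m^+)\le d^{-\eta/4+o(1)}$. Since $m\ge2$, \eqref{eq:splus} gives $\hat\nu(\bar s)\le1-\delta+o(1)$. On the other hand $\|\Pi_m\nu\|_2\le\sqrt B=o(R_m)$, so $\nu_n(\bar s)=1+o(1)$ and $\|\bar s\|_2=(1+o(1))/R_m$. Thus $\|r_m\|_2\ge\delta R_m/2$, and $(I_{m-1})$ holds.

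By induction $(I_\ell)$ holds. For $m=\ell$, \eqref{eq:key} reads $Y\lesssim1+R_\ell$, so
\[
\|\Gamma(\hat\nu-\rho)\|_2^2\le Y\max_j\gamma_j\lesssim\frac{1+R_\ell}{R_{\ell+1}}\lesssim d^{-\eta/2}.
\]
Together with \eqref{eq:resid}, \eqref{eq:zeta} and Step 2, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}

Let $y=\sqrt D\,Ux$. Under $\tau$, its density is proportional to $(1-|y|^2/D)_+^{(D-k-2)/2}$. This density converges locally uniformly to the standard Gaussian density, and is bounded by a constant multiple of it. So $\|\nu\|_2=O(1)$, and $\KL(\nu\|\tau)$ converges to its Gaussian counterpart. Let
\begin{equation}\label{eq:omega}
\Omega=\{x:|y|\le(\log d)^{2/3}\}.
\end{equation}
On $\Omega$ the density of $\nu$ lies between $d^{-o(1)}$ and $d^{o(1)}$. Both $\tau(\Omega^c)$ and $\nu(\Omega^c)$ are smaller than any inverse power of $d$. A sample of polynomial size from $\nu$ is therefore within total variation $o(1)$ of a sample from $\nu(\cdot\,|\,\Omega)$, and the conclusion of Theorem~\ref{thm:rep} applies to it.

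\paragraph{Lower bounds.}
We first prove (ii). Since $E_\ell^{\rm all}\le E_\ell<\infty$, Lemma~\ref{lem:overlap} provides $\delta>0$ such that $\KL(\nu\|\hat\nu)\le E_\ell$ implies $\ov(\hat\nu,\tau)\ge\delta$.

Let $\mathsf A$ denote averaging over the orthogonal maps that fix the row space of $U$ pointwise. It is an orthogonal projection that commutes with each $\Pi_j$. It maps polynomials in $x$ to polynomials in $y$ of no larger degree, and preserves parity. So $\mathsf A\Pi_{\le K}$ has bounded rank, and $\|\mathsf A\Pi_{\le K}\nu_n\|_2\lesssim1$ with probability tending to one. The function $G=\sum_iz(x_i\cdot{}\,\cdot\,)$ of Theorem~\ref{thm:rep} has $\Pi_jG=\zeta_jR_j^{-2}\Pi_j\nu_n$ with $|\zeta_j|\lesssim R_j$. Hence $\|\mathsf A\Pi_{\le K}G\|_2\lesssim1/R_{\ell+1}$. We conclude that, on events of probability tending to one, every $\beta$ with $T_\beta\le T$ and $\KL(\nu\|\hat\nu)\le E_\ell$ satisfies
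\[
\mathsf A\hat f=p_d(y)+e_d(y),\qquad p_d=\mathsf A\Pi_{\le\ell}\hat f,\qquad\|p_d\|_2\le M,\qquad\|e_d\|_2=o(1).
\]

If (ii) failed, we could choose a sequence of dimensions, samples in these events and such radii with $\KL(\nu\|\hat\nu)\le E^{\rm all}_\ell-\epsilon$ for some $\epsilon>0$. The moments of $y$ converge to Gaussian moments, so the coefficients of $p_d$ are bounded. Along a subsequence, $p_d\to p$ with $\deg p\le\ell$, and $e_d\to0$ almost everywhere on $\R^k$. The right side of \eqref{eq:kl} is convex in $f$ and invariant under the maps being averaged, so $\KL(\nu\|\hat\nu)\ge\KL(\nu\|\nu_{\mathsf A\hat f})$. We have $\nu(\mathsf A\hat f)\to\nu^\infty_\phi(p)$. Applying Fatou's lemma to the partition function in \eqref{eq:kl} gives
\[
\liminf\KL(\nu\|\hat\nu)\ge\KL(\nu_\phi^\infty\|\nu_p^\infty)\ge E_\ell^{\rm all},
\]
a contradiction.

For (i), Lemma~\ref{lem:cap} shows that $T_\beta=O(d\log d)$ for every $\beta$ with $\ov(\hat\nu,\tau)\ge\delta$. Repeat the argument, with the same $\delta$, applying Theorem~\ref{thm:rep} with $\ell'-1$ in place of $\ell$. Since $\F_2$ contains no odd harmonics of degree three or more, $p$ has degree at most $\ell$ and is the sum of an even polynomial and a linear one. The lower bound is therefore $E_\ell$.

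\paragraph{Upper bound.}
Fix a polynomial $p$ with finite divergence that is admissible in the definition of $E_\ell$, and let $f(x)=p(y)$. By dominated convergence, $\KL(\nu\|\nu_f)\to\KL(\nu_\phi^\infty\|\nu_p^\infty)$. For a tensor $S$ of order $j$ with $a_j>0$, the function $x\mapsto S\cdot x^{\otimes j}$ has $\F_2$ norm at most $\|S\|_F/\sqrt{a_j}$. So $\|f\|_\cH\le\beta:=C_p\,d^{\ell/2}$. Since $\kappa(1)=1$, we have $\E\sup_{\|h\|_\cH\le1}|(\nu-\nu_n)(h)|\le n^{-1/2}$. The last term in \eqref{eq:erm} is thus $O_P(d^{-\eta/2})$. Take the infimum over $p$. \qed

\subsection{Proof of Corollary~\ref{cor:neuron}}

Write $\nu^\infty=\nu_\phi^\infty$ with $\phi=w\sigma$. It suffices to prove the bounds on $E_\ell^{\rm all}$ and $E_\ell$. The other claims then follow from Theorem~\ref{thm:curve} and \eqref{eq:f1}.

\paragraph{Lower bound.}
Let $\psi$ be $\phi$ minus its projection onto polynomials of degree at most $\ell$ in $L^2(e^{-2y^2}dy)$. For $j\ge2$, the normalized Hermite coefficients of the ReLU are proportional to $\mathrm{He}_{j-2}(0)/\sqrt{j!}$. They vanish for odd $j$ and have size $\asymp j^{-5/4}$ for even $j$. Hence $s^2:=\int\psi^2e^{-2y^2}dy\asymp\ell^{-3/2}$. The coefficients are summable and the Hermite functions are uniformly bounded, so $|\psi|e^{-y^2}\le C$.

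Define $h$ by $h\,d\nu^\infty=\psi e^{-2y^2}dy$. The Lebesgue density of $\nu^\infty$ lies between $ce^{-y^2}$ and $C$, so $\|h\|_\infty\le C$ and $\nu^\infty(h^2)\le Cs^2$. If $\deg p\le\ell$, then $u=\log(d\nu^\infty/d\nu_p^\infty)$ equals $p-\phi$ plus a constant, and $\nu^\infty(hu)=-s^2$. Lemma~\ref{lem:kl} gives $s^2\le C(s\sqrt E+E)$ for $E=\KL(\nu^\infty\|\nu_p^\infty)$. So $E\ge cs^2$.

\paragraph{Upper bound.}
We may assume that $\ell$ is even and large. Let $Q$ be the Chebyshev series of $|t|$ truncated at degree $\ell$. It is even and its coefficients are $O(j^{-2})$. So on $[-1,1]$ the error is $O(1/\ell)$ uniformly and its square has integral $O(\ell^{-3})$. For $|t|\ge1$ we have $|Q(t)|\le C(2t)^\ell$.

Put $A=A_0\sqrt\ell$ and $p_1(y)=\frac w2(y+AQ(y/A))$. On $[-A,A]$ we have $|p_1-\phi|\le1$, and $\int_{-A}^A(p_1-\phi)^2dy=O(\ell^{-3/2})$. Outside this interval, $|p_1-\phi|\le p_2(y):=C_1A(2y/A)^\ell$. Since $\nu^\infty(y^{2\ell})\le(C\ell)^\ell$, a large constant $A_0$ makes $\nu^\infty(p_2^2)$ exponentially small in $\ell$. For $p=p_1+p_2$, the difference $u=p-\phi$ is at least $-1$ everywhere. Therefore
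\[
\KL(\nu^\infty\|\nu_p^\infty)=\nu^\infty(u)+\log\nu^\infty(e^{-u})\le\nu^\infty(e^{-u}-1+u)\le\nu^\infty(u^2)=O(\ell^{-3/2}).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:exp}}

We combine Lemma~\ref{lem:cap} with an oscillation count of the kind used in depth separations \citep{telgarsky}. Write the first two coordinates of $\sqrt D\,x$ as $(R\cos\vartheta,R\sin\vartheta)$, and let $g=R\cos(m\vartheta)$ for an even $m\ge2$ chosen below. The identity
\[
\int_0^{2\pi}|\cos(\vartheta-s)|\cos(ms)\,ds=\frac{4(-1)^{m/2}}{1-m^2}\cos(m\vartheta)
\]
and $|t|=\sigma(t)+\sigma(-t)$ show that $\|g\|_{\F_1}\le\pi m^2\sqrt D$.

Under $\tau$, the angle $\vartheta$ is uniform and independent of $R$. So $1\le Z_g\le C$, $\|\nu\|_2^2\le C$, and
\[
-\nu(\cos m\vartheta)=Z_g^{-1}\tau\big(\cos\vartheta\,\sinh(R\cos\vartheta)\big)\ge\frac{\tau(R)}{2Z_g}\ge c_0,
\]
with constants independent of $d$ and $m$.

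Suppose that $\mathrm{TV}(\nu,\hat\nu)\le c_0/16$ for some $\beta$. By Lemmas~\ref{lem:overlap} and~\ref{lem:cap}, outside an event of vanishing probability, $\|\hat f\|_\cH\le C(nd)^2$. For $j>d$ we have $\mu_j\le1/N_d\le2^{1-d}$. So $p=\Pi_{\le d}\hat f$ satisfies $\|\hat f-p\|_2=o(1)$.

Let $h=\min(e^{-p}/\hat Z,A)$. The map $s\mapsto\min(e^{-s},A)$ is $A$-Lipschitz, so
\[
\|h-\nu\|_1\le A\|\hat f-p\|_1+\|\hat\nu-\nu\|_1+\|\nu\|_2^2/A\le c_0/2
\]
for a large absolute constant $A$ and large $d$. Hence $|\tau(h\cos m\vartheta)|\ge c_0/2$.

When only $\vartheta$ varies, $p$ is a trigonometric polynomial of degree at most $d$. So $h$ has at most $2d$ monotone pieces on each such circle, and total variation at most $2dA$. Integration by parts gives $|\tau(h\cos m\vartheta)|\le dA/(\pi m)$. This is a contradiction when $m$ is the least even integer above $dA/c_0$. \qed

\section{Proofs of Section~\ref{sec:fixed}}

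\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Constants may depend on $d$ and $w$. The density of $\nu$ is bounded above and below. Put $\omega=\lceil n^{1/(d+3)}\rceil$, $\mu=\omega^{-(d+3)}$ and $\xi=\nu_n-\nu$. Then $\omega^d/n\asymp\omega^{-3}$ and $\E\|\Pi_j\xi\|_2^2\le N_j/n$.

For any deterministic, uniformly bounded numbers $m_j$,
\begin{equation}\label{eq:sup}
\Big\|\sum_{j\le2\omega}m_j\Pi_j\xi\Big\|_\infty=o_P(1).
\end{equation}
Indeed, at each point this is an average of $n$ independent centered variables with size and variance $O(\omega^d)$. By Bernstein's inequality it exceeds $s\le1$ in absolute value with probability at most $2e^{-cs^2\omega^3}$. A polynomial of degree at most $2\omega$ has Lipschitz constant at most $2\omega$ times its supremum along great circles. So a union bound over a net of $O(\omega^d)$ points suffices.

\paragraph{Upper bound.}
Let $f(x)$ be $w$ times the average of $\sigma(\theta'\cdot x)$ over the cap $|\theta'-\theta|\le1/\omega$, divided by the average of $\theta'\cdot\theta$ over that cap. Then $\|f\|_\cH\le\beta:=C\omega^{d/2}$. We have $f=g$ where $|\theta\cdot x|>1/\omega$, and $|f-g|\le C/\omega$ elsewhere. So $\|f-g\|_2^2$ and $\KL(\nu\|\nu_f)$ are $O(\omega^{-3})$. With $E=\KL(\nu\|\hat\nu)$, \eqref{eq:erm} gives
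\[
E\le C\omega^{-3}+|\langle\Pi_{\le\omega}\xi,\hat f-g\rangle|+|\langle\Pi_{\le\omega}\xi,f-g\rangle|+2\beta\Big(\sum_{j>\omega}\mu_j\|\Pi_j\xi\|_2^2\Big)^{1/2}.
\]
Since $\|\Pi_{\le\omega}\xi\|_2=O_P(\omega^{-3/2})$ and $\sum_{j>\omega}\mu_jN_j=O(\omega^{-3})$, the last two terms are $O_P(\omega^{-3})$. The function $\Pi_{\le\omega}\xi$ has mean zero. By Lemma~\ref{lem:kl} and \eqref{eq:sup}, the second term is at most $O_P(\omega^{-3/2})\sqrt E+o_P(1)E$. Hence $E=O_P(\omega^{-3})$.

\paragraph{Lower bound.}
For a function $h$, put $\tilde h=\sum_j(\mu_j/\mu)\Pi_jh$. Call $h$ a \emph{probe} if $\tau(h)=0$ and both $h$ and $\tilde h$ have $L^2$ norm $O(\omega^{-3/2})$ and supremum norm $O(1)$. Suppose that some $\beta$ has $\KL(\nu\|\hat\nu)\le\epsilon\omega^{-3}$, with $\epsilon\le1$. Applying \eqref{eq:kkt} to $\tilde h$ gives $(\lambda/\mu)\langle\hat f,h\rangle=(\hat\nu-\nu)(\tilde h)-\xi(\tilde h)$. For a probe, Lemma~\ref{lem:kl} turns this into
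\begin{equation}\label{eq:probe}
\frac\lambda\mu\Big(\langle g,h\rangle+O(\sqrt\epsilon\,\omega^{-3})\Big)=-\xi(\tilde h)+O(\sqrt\epsilon\,\omega^{-3}).
\end{equation}
We construct two probes, neither depending on $\beta$, that give incompatible bounds on $\lambda$.

\emph{A probe for the noise.} Let $I$ be the set of even integers in $[\omega,2\omega]$, and let $N_I=\sum_{j\in I}N_j\asymp\omega^d$. Take $h=\sum_{j\in I}(\mu/\mu_j)\Pi_j\xi$, so that $\tilde h=\Pi_I\xi$ and $\xi(\tilde h)=\|\Pi_I\xi\|_2^2$. Expand this square over pairs of samples. The diagonal terms sum to $(1+o(1))N_I/n$. The remaining sum is centered, with variance $O(N_I/n^2)$. So with probability tending to one, $\xi(\tilde h)\asymp\omega^{-3}$, and $h$ is a probe by \eqref{eq:sup}. Since $\|\Pi_Ig\|_2^2=C\sum_{j\in I}\mu_jN_j=O(\omega^{-3})$, we have $\langle g,h\rangle=O(\omega^{-3})$. For small $\epsilon$, \eqref{eq:probe} gives $\lambda/\mu\ge c$, with $c$ independent of $\epsilon$.

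\emph{A probe for the signal.} Fix an integer $s$ with $2s\ge d+3$, and a smooth $\psi$ supported in $(-1,1)$ with $\psi^{(2s-2)}(0)=1$. With $t=\theta\cdot x$, let
\[
\chi=\omega^{-1}\psi(\omega t),\qquad h=\omega^{-2s}\Delta^s\chi,
\]
where $\Delta$ is the spherical Laplacian. On functions of $t$ it acts as $(1-t^2)\partial_t^2-d\,t\,\partial_t$. So $h$ has mean zero, is supported in $|t|\le1/\omega$, and equals $\omega^{-1}\psi^{(2s)}(\omega t)+O(\omega^{-2})$. Thus $\|h\|_2+\|\chi\|_2=O(\omega^{-3/2})$. Since $\int_0^\infty u\,\psi^{(2s)}(u)\,du=1$, we also have $|\langle g,h\rangle|\asymp\omega^{-3}$.

It remains to bound $\tilde h$. We have $\Pi_jh=(-j(j+d-1)/\omega^2)^s\Pi_j\chi$ and $\mu_j/\mu\le C(\omega/j)^{d+3}$ for $j\ge1$. Treating $j<\omega$ and $j\ge\omega$ separately gives
\[
(1+j/\omega)\|\Pi_j\tilde h\|_2\le C(\|\Pi_j\chi\|_2+\|\Pi_jh\|_2).
\]
Hence $\|\tilde h\|_2=O(\omega^{-3/2})$ and $\|\nabla\tilde h\|_2=O(\omega^{-1/2})$. Since $\tilde h$ depends only on $t$, the one-dimensional Sobolev inequality gives $\tilde h=O(1)$ on $|t|\le1/2$. If $|t|>1/2$, then for large $\omega$ we have $|x\cdot x'|\le0.9$ for all $x'$ in the support of $\chi$. The kernel is smooth on this range, so
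\[
\tilde h(x)=\mu^{-1}\omega^{-2s}\int\Delta_{x'}^s\kappa(x\cdot x')\,\chi(x')\,d\tau(x')=O(1).
\]
So $h$ is a probe. It is deterministic, and therefore $\xi(\tilde h)=O_P(\omega^{-3/2}n^{-1/2})=o_P(\omega^{-3})$. With probability tending to one, \eqref{eq:probe} gives $\lambda/\mu\le C\sqrt\epsilon$ for small $\epsilon$.

The two bounds on $\lambda/\mu$ contradict each other when $\epsilon$ is a small enough constant.
\end{proof}

\section{Proofs of Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We first replace the span by a space independent of $U$. Let $\Omega$ be as in \eqref{eq:omega}, and draw $dn$ points from $\tau$, independently of $U$. Since $\nu(\cdot\,|\,\Omega)$ has density at most $d^{o(1)}$, rejection sampling extracts $n$ samples of it from these points with probability tending to one. We may thus assume that the sample is contained in this pool. Let $V$ be spanned by the constants and by the spaces $V(x)$ for $x$ in the pool. It is independent of $U$ and has dimension $N\le d^{2A+2}$.

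Take an Auerbach basis $e_1,\dots,e_N$ of $V$ in $L^1(\tau)$. This means that $\|e_l\|_1=1$ and that the coefficients of each $f\in V$ are at most $\|f\|_1$ in absolute value. Let $F=\sum_l|e_l|$ and $S=\{F\le dN\}$, so that $\tau(S^c)\le1/d$. Averaging over $U$ gives $\E\,\tau(F\one_{\Omega^c})=N\tau(\Omega^c)=o(1)$. Since $|f|\le\|f\|_1F$, with probability tending to one,
\begin{equation}\label{eq:l1}
\|f\|_1\le2\tau(|f|\one_\Omega)\le d^{o(1)}\nu(|f|)\qquad\text{for all }f\in V .
\end{equation}

Fix an integer $m\ge8A+12$. A Lipschitz polynomial is affine, so there is a ball in $\R^k$ on which $\phi$ is not a polynomial of degree at most $m$. Orthogonal projection on that ball gives a bounded, compactly supported $\psi$ with $\int\psi\phi\,dy=1$ and $\int\psi p\,dy=0$ whenever $\deg p\le m$. Let $h(x)$ be $\psi(y)$ divided by the density of $y$ under $\tau$. Then $\|h\|_\infty\le C$, $\langle g,h\rangle=1$ and $\Pi_{\le m}h=0$. By Schur orthogonality, for each fixed $v\in L^2(\tau)$,
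\[
\E_U\langle v,h\rangle^2=\sum_j\frac{\|\Pi_jv\|_2^2\|\Pi_jh\|_2^2}{N_j}\le\frac{C\|v\|_2^2}{N_{m+1}} .
\]
Hence $\E\sum_l|\langle e_l\one_S,h\rangle|\le CdN^2N_{m+1}^{-1/2}=o(1/d)$.

Suppose that $f\in V$ has $\KL(\nu\|\nu_f)\le\epsilon\le1$. Add constants to $f$ and $g$ so that $Z_f=Z_g=1$. Lemma~\ref{lem:kl} gives $\nu(|f-g|)\le C\sqrt\epsilon$, so $\|f\|_1\le d$ by \eqref{eq:l1}. Thus $\langle f\one_S,h\rangle=o_P(1)$, uniformly over such $f$. On the other hand, $\nu$ is bounded below on the support of $h$, and $g$ is bounded there. So $\langle f\one_S,h\rangle\ge1-C\sqrt\epsilon-C/d$. This is a contradiction for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Choose a net $\theta_1,\dots,\theta_m$ of $\Sd$ so fine that each $g$ with $\|g\|_{\F_1}\le b$ is uniformly within $\epsilon$ of some $g_a(x)=\sum_la_l\sigma(\theta_l\cdot x)$ with $|a|_1\le b$. Let $\Lambda\ge9$ be large. For each $s\in\{\pm1\}^m$, take a continuous $\chi_s:\Sd\to[0,1]$ that equals one on a cap of measure $e^{-2\Lambda b}$ and is supported in a cap of twice that measure. For large $\Lambda$ the supports can be chosen disjoint, and their union $S$ satisfies
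\[
\Lambda(b+1)e^{2b}\tau(S)\le\epsilon,\qquad e^{(\Lambda+2)b}\tau(S)\le\epsilon .
\]
Define
\[
f_a=g_a-\Lambda\sum_s(s\cdot a)\chi_s,\qquad a\in\R^m .
\]
This is linear in $a$, so the functions $f_a$ form the RKHS of a continuous finite-rank kernel, with $\|f_a\|_\cH\le|a|_2$. Take $\beta=3b$. Note that $|f_a-g_a|\le\Lambda|a|_1\one_S$ and $\nu_g(S)\le e^{2b}\tau(S)$.

The cap indexed by the signs of $a$ gives $\log Z_{f_a}\ge(\Lambda-1)|a|_1-2\Lambda b$. By Markov's inequality, $\Lambda\nu_n(S)\le1$ with probability at least $1-\epsilon$. On this event $\nu_n(f_a)\ge-2|a|_1$, so
\[
\nu_n(f_a)+\log Z_{f_a}\ge(\Lambda-3)|a|_1-2\Lambda b .
\]
The objective vanishes at $a=0$. Hence the MLE is $f_{\hat a}$ with $|\hat a|_1\le3b$. By Jensen's inequality, $T_\beta\le\tau(f_{\hat a})-\nu_n(f_{\hat a})\le12b$.

For the vector $a$ that approximates $g$, \eqref{eq:kl} gives
\[
\KL(\nu_g\|\nu_{f_a})\le2\|g-g_a\|_\infty+\Lambda b\,\nu_g(S)+e^{\Lambda b}\nu_{g_a}(S)\le4\epsilon .
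\]
By symmetrization and contraction, $\E\sup_\theta|(\nu_g-\nu_n)(\sigma(\theta\cdot{}\,\cdot\,))|\le C/\sqrt n$. Therefore
\[
\E\sup_{|a'|_1\le4b}|(\nu_g-\nu_n)(f_{a'})|\le\frac{Cb}{\sqrt n}+8\Lambda b\,\nu_g(S)\le\frac{Cb}{\sqrt n}+8\epsilon .
\]
The theorem follows from \eqref{eq:erm} and Markov's inequality.
\end{proof}

\end{document}
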